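# A monotonicity proof of the optimality conditions for second-order polyhedral inclusions with delay

Claude

*Autonomous unpublished manuscript*

**Abstract:** Demir Sağlam and Mahmudov gave sufficient conditions of Euler–Lagrange type for the Bolza problem with a second-order polyhedral delay differential inclusion and state constraints. This paper proves their theorem by differentiating one scalar function. The function is built from a competing arc and a nonnegative multiplier whose adjoint arcs are absolutely continuous. It starts at zero, does not decrease, and ends no higher than the difference of the two costs. The same argument allows the target set to enter the transversality condition. The discrete conditions are also treated: they are sufficient, and they are necessary under a relative interior assumption that cannot simply be dropped.

**Key words:** Polyhedral, delay differential inclusion, Euler–Lagrange inclusion, transversality, verification function

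## 1. Introduction

Control systems described by discrete and differential inclusions have an extensive theory of optimality conditions (see [1, 6] and their references). When the graph of the set-valued mapping is a polyhedron, these conditions can be written with the matrices of the problem and a single nonnegative multiplier. This paper concerns the proof of such conditions for second-order inclusions with a delay and state constraints.

The paper [7] obtains sufficient conditions for second-order delay inclusions in terms of locally adjoint mappings, and [9] develops the corresponding duality theory. The polyhedral problem is the subject of the paper [2] of Demir Sağlam and Mahmudov, which is the work closest to ours. Its main result, Theorem 5.1, says that an adjoint inclusion, complementary slackness and transversality together imply optimality. The proof there treats the intervals $[0,T-h)$ and $[T-h,T]$ separately, where $T$ is the horizon and $h$ the delay. It integrates over each interval, cancels the terms at $T-h$, and changes variables in the delayed integrals. The first-order and second-order terms are transformed in separate steps.

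For higher-order inclusions without delay, the papers [8, 10] also integrate a pointwise inequality and then collect boundary terms. For state-linear control systems, the paper [5] removes commensurable delays by enlarging the state space and then applies a sufficiency theorem without delay.

Our aim is to prove the theorem of [2] in full from the definitions, with one calculation. We write down a function $V$ that contains the running cost, both derivative terms and the delay, and check that $V'\ge0$. The theorem is then the inequality $V(0)\le V(T)$.

The ideas behind $V$ are classical. Sufficiency from subgradient inequalities and an adjoint arc goes back at least to Mangasarian [11]. Proving optimality by the monotonicity of an auxiliary function is the verification method of Carathéodory and Krotov (see [4]). The linear part of $V$ is a second-order version of Hale's bilinear form, which pairs a delay equation with its adjoint [3]. Cutting off the adjoint arc beyond $T$ is also standard (see, for example, [5]). Our contribution is the choice of $V$ for this problem and the resulting short proof.

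The paper is arranged as follows.

In Section 2, we recall the necessary concepts and state the problems $(PD_d)$ and $(PC_d)$.

In Section 3, we treat the discrete problem. An example shows that the necessity assertion of [2, Theorem 3.2] requires an additional assumption, and we prove it under a relative interior condition.

In Section 4, we prove the main theorem and give a corollary and an example. That section uses neither Section 3 nor any discrete approximation.

## 2. Basic concepts and statement of the problems

We keep the notation of [2, 6]. An asterisk on a matrix denotes its transpose, and inequalities between vectors hold componentwise. For a set $S\subseteq\mathbb R^n$ containing $\tilde z$ and a function $g$ finite at $\tilde z$, put

$$K_S^*(\tilde z)=\{z^*:\langle z^*,z-\tilde z\rangle\ge0\ \text{ for all } z\in S\},$$

$$\partial g(\tilde z)=\{z^*:g(z)-g(\tilde z)\ge\langle z^*,z-\tilde z\rangle\ \text{ for all } z\}.$$

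For convex data these are the dual of the cone of tangent directions and the usual subdifferential. Adding the two defining inequalities gives

$$w\in K_S^*(\tilde z)-\partial g(\tilde z),\quad z\in S\quad\Longrightarrow\quad g(z)-g(\tilde z)+\langle w,z-\tilde z\rangle\ge0.\tag{2.1}$$

Let $A_0,A_1,A_2,B$ be $m\times n$ matrices, let $d\in\mathbb R^m$, and define

$$F(x,v_1,v_2)=\{v:A_0x+A_1v_1+A_2v_2-Bv\le d\}.$$

For integers $T\ge2$ and $h\ge1$, the discrete problem is

$$
(PD_d)\qquad
\begin{aligned}
&\text{minimize }\ \sum_{t=1}^{T-1}f(x_t,t),\\
&x_{t+2}\in F(x_t,x_{t+1},x_{t-h}),\quad t=0,\dots,T-2,\\
&x_t=\alpha_t,\quad t=-h,\dots,-1,\qquad x_0=\beta_0,\\
&x_t\in P_t,\quad t=1,\dots,T,\qquad x_T\in\Omega.
\end{aligned}
$$

Here each $f(\cdot,t)$ is a proper polyhedral function, and the sets $P_t$ and $\Omega$ are convex.

For real $T,h>0$, the continuous problem is

$$
(PC_d)\qquad
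\begin{aligned}
&\text{minimize }\ J[x]=\int_0^Tf(x(t),t)\,dt+\varphi_0(x(T)),\\
&x''(t)\in F(x(t),x'(t),x(t-h)),\quad\text{a.e. }t\in[0,T],\\
&x(t)=\alpha(t),\quad t\in[-h,0),\qquad x(0)=\beta,\\
&x(t)\in P(t),\quad t\in[0,T],\qquad x(T)\in\Omega.
\end{aligned}
$$

A feasible arc satisfies these constraints, is absolutely continuous on $[-h,T]$, and has an absolutely continuous derivative on $[0,T]$. The functions $f$ and $\varphi_0$ are real-valued. So that $J$ is defined, we assume that $f(x(\cdot),\cdot)$ is integrable for every feasible arc, as it is when $f$ is continuous. In [2], $f(\cdot,t)$ is polyhedral and $P(t)$ and $\Omega$ are convex. Those assumptions will not be needed.

With the notation

$$Lx(t)=A_0x(t)+A_1x'(t)+A_2x(t-h)-Bx''(t),$$

the differential inclusion reads $Lx\le d$ almost everywhere.

## 3. Optimality for second-order delay discrete inclusions

Put $S_t=P_t$ for $t<T$, $S_T=P_T\cap\Omega$ and $f(\cdot,T)=0$, and write

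$$(\Lambda x)_t=A_0x_t+A_1x_{t+1}+A_2x_{t-h}-Bx_{t+2}.$$

Given $\lambda_0,\dots,\lambda_{T-2}\in\mathbb R^m$, let $\lambda_t=0$ for all other $t$. The discrete conditions of optimality are

$$w_t:=A_0^*\lambda_t+A_1^*\lambda_{t-1}+A_2^*\lambda_{t+h}-B^*\lambda_{t-2}\in K^*_{S_t}(\tilde x_t)-\partial f(\tilde x_t,t),\quad t=1,\dots,T,\tag{3.1}$$

$$\lambda_t\ge0,\qquad\langle\lambda_t,(\Lambda\tilde x)_t-d\rangle=0,\quad t=0,\dots,T-2.\tag{3.2}$$

The cases $t=T-1$ and $t=T$ of (3.1) are the transversality conditions of [2].

For necessity we use the sum rule [12, Theorem 23.8]. It states that $\partial(\sum g_i)=\sum\partial g_i$ for finitely many proper convex functions on a Euclidean space, provided that some point lies in the domain of every polyhedral $g_i$ and in the relative interior of the domain of every other $g_i$.

**Theorem 3.1** *Let $\tilde x$ be a feasible trajectory of $(PD_d)$ with finite cost. If (3.1) and (3.2) hold for some multipliers, then $\tilde x$ is optimal. The converse holds if some feasible trajectory of finite cost has $x_t$ in the relative interior of $S_t$ whenever $S_t$ is not polyhedral.*

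**Proof** If $y_t=0$ for $t\le0$, collecting the coefficients of $y_1,\dots,y_T$ gives

$$\sum_{t=0}^{T-2}\langle\lambda_t,(\Lambda y)_t\rangle=\sum_{t=1}^T\langle w_t,y_t\rangle.\tag{3.3}$$

Take $y=x-\tilde x$ with $x$ feasible. The left side is nonpositive by (3.2). By (2.1) and (3.1), the cost of $x$ minus the cost of $\tilde x$ is at least $-\sum\langle w_t,y_t\rangle\ge0$.

Conversely, let $\tilde x$ be optimal. As a function of $(x_1,\dots,x_T)$, form the sum of the costs $f(x_t,t)$, the indicators of the constraints $x_t\in S_t$, and the indicators of the scalar inequalities in $(\Lambda x)_t\le d$. Zero is a subgradient of this sum at $\tilde x$, and the sum rule applies.

Each scalar inequality contributes a nonnegative multiple of its gradient, with coefficient zero if it is inactive. These coefficients form vectors $\lambda_t$ satisfying (3.2), and by (3.3) their total contribution is $(w_1,\dots,w_T)$. The $t$-th block of the resulting inclusion is $0\in\partial f(\tilde x_t,t)-K^*_{S_t}(\tilde x_t)+w_t$, which is (3.1). □

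**Example 3.2** Let $n=2$, $m=1$, $A_0=A_2=B=0$, $A_1=(0,-1)$, $d=-1$ and $\Omega=\mathbb R^2$. Let each $P_t$ be the closed unit disc, and let $f(x,t)$ be the first coordinate of $x$ for $t<T$. Feasibility forces $x_t=(0,1)$ for $1\le t\le T-1$, so every feasible trajectory is optimal. At $t=T-1$, condition (3.1) requires $(0,-\lambda_{T-2})=(-1,-s)$ for some $s\ge0$, which is impossible. Thus necessity can fail under the assumptions of [2, Theorem 3.2] alone.

## 4. Sufficient conditions for second-order polyhedral delay differential inclusions

For a feasible arc $\tilde x$ and a function $\lambda:[0,T]\to\mathbb R^m$ with $\lambda\ge0$, consider the following conditions:

**(a)** $B^*\lambda(0)=0$, and for a.e. $t\in[0,T]$ with $t<T-h$,

$$A_0^*\lambda(t)-A_1^*\lambda'(t)-B^*\lambda''(t)+A_2^*\lambda(t+h)\in K^*_{P(t)}(\tilde x(t))-\partial f(\tilde x(t),t);$$

**(b)** the same inclusion without the term $A_2^*\lambda(t+h)$, for a.e. $t\in[0,T]$ with $t\ge T-h$;

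**(c)** $\langle\lambda(t),L\tilde x(t)-d\rangle=0$ for a.e. $t\in[0,T]$;

**(d)** $B^*\lambda(T)=0$ and $A_1^*\lambda(T)+B^*\lambda'(T)\in K^*_{P(T)\cap\Omega}(\tilde x(T))-\partial\varphi_0(\tilde x(T))$.

These are the conditions of [2], except that (d) there has the cone $K^*_{P(T)}$, which is contained in ours. The inequality $\lambda\ge0$ is not repeated in the statement of [2, Theorem 5.1], but it belongs to the conditions from which (a)–(d) are derived and is used in the proof. We do not require $\lambda$ to be nonzero.

On $[0,T]$ define the adjoint arcs

$$p=B^*\lambda,\qquad q=p'+A_1^*\lambda,$$

and put $\lambda(t)=0$ for $t>T$. Then (a), (b) and (d) become

$$w(t):=A_0^*\lambda(t)+A_2^*\lambda(t+h)-q'(t)\in K^*_{P(t)}(\tilde x(t))-\partial f(\tilde x(t),t),\quad\text{a.e. }t\in[0,T],\tag{4.1}$$

$$p(0)=p(T)=0,\qquad q(T)\in K^*_{P(T)\cap\Omega}(\tilde x(T))-\partial\varphi_0(\tilde x(T)).\tag{4.2}$$

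We understand the conditions in this form. It only requires $\lambda$ to be integrable and $p,q$ to be absolutely continuous, with their defining equations holding almost everywhere. This includes the literal reading of (a)–(d), in which $\lambda$ and $\lambda'$ are absolutely continuous. Hence the next theorem contains [2, Theorem 5.1].

**Theorem 4.1** *Let $\tilde x$ be a feasible arc of $(PC_d)$. Suppose that an integrable function $\lambda\ge0$, with absolutely continuous adjoint arcs $p$ and $q$, satisfies (a)–(d). Then $\tilde x$ is optimal.*

**Proof** Let $x$ be feasible. Put $y=x-\tilde x$, which vanishes on $[-h,0]$, and $\Delta(t)=f(x(t),t)-f(\tilde x(t),t)$. The function

$$V(t)=\int_0^t\Delta(s)\,ds+\langle p(t),y'(t)\rangle-\langle q(t),y(t)\rangle+\int_t^{t+h}\langle\lambda(s),A_2y(s-h)\rangle\,ds$$

is absolutely continuous on $[0,T]$. Since $p=B^*\lambda$ and $p'-q=-A_1^*\lambda$, almost everywhere

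$$
\begin{aligned}
V'&=\Delta+\langle\lambda,By''-A_1y'\rangle-\langle q',y\rangle+\langle\lambda(t+h),A_2y\rangle-\langle\lambda,A_2y(t-h)\rangle\\
&=\big[\Delta+\langle w,y\rangle\big]-\langle\lambda,Ly\rangle.
\end{aligned}
$$

The bracket is nonnegative by (4.1) and (2.1). By (c), $\langle\lambda,Ly\rangle=\langle\lambda,Lx-d\rangle\le0$. Hence $V$ is nondecreasing.

At both endpoints $p$ vanishes. So does the last integral, because $y=0$ on $[-h,0]$ and $\lambda=0$ after $T$. Therefore

$$0=V(0)\le V(T)=\int_0^T\Delta(s)\,ds-\langle q(T),y(T)\rangle\le J[x]-J[\tilde x],$$

where the last inequality is (2.1) applied to (4.2). □

The last term of $V$ is what removes the case distinction of [2]. Its derivative is the advanced term of the adjoint inclusion minus the delayed term of the constraint, and it vanishes at both ends. The point $T-h$ therefore plays no role, and the cases $h<T$ and $h\ge T$ are covered together. Taking $A_2=0$ gives the result without delay [2, Corollary 5.2].

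State constraints may force an adjoint arc to jump, as in Rockafellar's theory of convex Bolza problems [13]. A proof by monotonicity accommodates such jumps directly.

**Corollary 4.2** *Theorem 4.1 remains true if $q$ is only piecewise absolutely continuous, with finitely many jumps at points $\tau\in(0,T)$, provided that each satisfies*

$$q(\tau-)-q(\tau+)\in K^*_{P(\tau)}(\tilde x(\tau)).$$

**Proof** As before, $V'\ge0$ between the jumps. At a jump,

$$V(\tau+)-V(\tau-)=\langle q(\tau-)-q(\tau+),y(\tau)\rangle\ge0.$$

Thus $V$ is still nondecreasing, and its endpoint values are computed as before. □

**Example 4.3** Consider the scalar linear control problem

$$\text{minimize }\int_0^2x(t)\,dt,\qquad x''(t)=6x(t-1)+u(t),\quad u(t)\le1,$$

with $x=0$ on $[-1,0]$ and $x(2)=0$. This is $(PC_d)$ with $T=2$, $h=1$, $A_0=A_1=0$, $A_2=-6$, $B=-1$, $d=1$, $\varphi_0=0$, $P(t)=\mathbb R$ and $\Omega=\{0\}$. Writing $s_+=\max\{s,0\}$, the arc

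$$\tilde x(t)=\tfrac12t^2-\tfrac34t+\tfrac14(t-1)_+^4-\tfrac34(t-1)_+^3,\qquad t\in[0,2],$$

is feasible with $u\equiv1$, so (c) holds. Since $K^*_{\{0\}}(0)=\mathbb R$, the remaining conditions are

$$\lambda''(t)-6\lambda(t+1)=-1,\qquad\lambda(0)=\lambda(2)=0,$$

with $\lambda=0$ for $t>2$. They are satisfied by

$$\lambda(t)=\begin{cases}\tfrac14t^2(1+t-t^2),&0\le t\le1,\\[2pt] \tfrac14(2-t)(2t-1),&1\le t\le2,\end{cases}$$

which is nonnegative and has an absolutely continuous derivative on $[0,2]$. By Theorem 4.1, $\tilde x$ is optimal, with cost $-73/240$. Here $q(2)=3/4\ne0$, so this multiplier makes use of the target set in (d).
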